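# On the Swapping Capacity of a Homogeneous Repeater Chain: An $n(\log n)^{3/2+o(1)}$ Coherence Threshold at Swap Probability 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest end-to-end (E2E) entanglement throughput of a chain of $n$ identical links under a minimum fidelity constraint. Links generate pairs as Poisson processes of rate $\lambda$, swaps succeed with probability $q$, memories dephase exponentially, and there is no purification or error correction. With unlimited memories, negligible latency and a fixed tolerance for total dephasing, we find how the coherence time must grow for the chain to keep a constant fraction of its decoherence-free throughput. In units of $1/\lambda$, it is $\Theta(n)$ for $q>1/2$ and $\Theta(n^{\log_2(1/q)})$ for $q<1/2$. At the linear-optics value $q=1/2$, it is $n(\log n)^{3/2}$ up to a factor $O(\log\log n)$, and exactly of this order for the doubling swapping order. The converse holds for all adaptive policies and yields throughput bounds that decay exponentially with length. Achievability uses feedback from the repeaters to the links. At $q=1/2$, a doubling tree that guarantees fidelity only through maximum holding times needs $\Omega(n\log^2 n)$.

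## I. Introduction

A quantum network delivers long-distance entanglement by swapping short entangled pairs along a path of repeaters. Generation times and swap outcomes are random, so pairs wait in memory for their partners and lose fidelity. Discarding old pairs protects fidelity at the expense of throughput.

Mai, La, Battou, Amlou and Nunn [1] call this trade-off the *swapping capacity*. They model one repeater as a double-ended queue, translate the fidelity requirement into a bound on the total age of the qubits, and optimize the maximum holding times (MHTs) of the two links. We study this capacity for a chain of arbitrary length, optimized over all policies.

**Motivation for This Study:** In [1], the single repeater is proposed as the building block of a swapping tree, and both [1] and its sequel [2] leave multi-repeater paths to future work. Two questions arise. How good must the memories be for a long path to perform nearly as well as one with perfect memories? Does a tree of repeaters with well-chosen MHTs reach that limit?

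**Summary of Contributions:** The relevant parameter is $B$, the total qubit age allowed per link, in units of the mean generation time. With perfect memories the throughput is of order $\lambda n^{-\alpha}$, where $\alpha=\log_2(1/q)$.

First, we give a feedback policy that attains this order once $B$ exceeds a constant multiple of
$$
b(n)=\begin{cases}1,& q>1/2,\\ (\log n)^{3/2},& q=1/2,\\ n^{\alpha-1},& q<1/2.\end{cases}\tag{1}
$$

Second, we show that at $q=1/2$ a doubling tree whose MHTs guarantee the fidelity needs $B=\Omega(\log^2 n)$. At a budget where feedback is within a constant factor of capacity, such a tree delivers a vanishing fraction of it.

Third, we prove a converse for every policy, including those that choose swapping orders, matchings and discards from the entire history. It matches (1) up to constants for $q\ne1/2$. For $q=1/2$ it matches up to a factor $O(\log\log n)$, and up to constants within the doubling order.

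Finally, we bound the capacity on both sides below the threshold. For $q=1/2$ and a large fixed $B$, it decays exponentially in $n$ over an attenuation length of $\exp(B^{2/3+o(1)})$ links.

All results concern identical Poisson links with exponential dephasing and no purification or error correction. Achievability assumes unlimited memories and negligible latency. We remove the latency assumption when $q\le1/2$ and $n$ is a power of two. The converse needs neither assumption.

Section II reviews earlier work and Section III defines the problem. Section IV treats feedback and MHTs, Section V proves the converse, and Section VI derives the thresholds. Section VII concludes.

**Notation:** $\log$ is to base 2 and $x_+=\max(x,0)$. The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $q$ unless stated otherwise.

## II. Related Work

For perfect memories, Dai, Peng and Win [3] found the optimal throughput of a homogeneous chain in closed form. Barber and Pirandola [4] compare their strategy with fixed trees and find by simulation that its long queues can make it inferior under decoherence.

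Vedantam and Jagannathan [5] use Poisson links, unlimited memories and an additive age constraint, as we do, but with deterministic swaps. Without distillation, they obtain the optimal rate for one repeater, and the leading-order rate of swap-as-soon-as-possible on a fixed chain as the age budget tends to zero. Our regime is that of growing $n$.

The noise of particular protocols has been analyzed for nested repeaters with large memory banks [6], for swap-as-soon-as-possible [7], [8], and for sequential swapping [9]. Cutoffs in nested protocols are optimized numerically in [10]. Optimization over adaptive policies has been carried out with Markov decision processes on short chains [11], [12]. We know of no earlier determination of the coherence time that arbitrary adaptive policies require on long chains with probabilistic swaps.

Our proofs borrow several tools. The doubling tree is from [13], and queue-based feedback analyzed by drift follows the tradition of [14]. The gain from feedback reflects the fact that a bounded martingale can have variation of order $\sqrt L$ in $L$ steps [15]. The converse uses size-biasing along a line of descent [16] and a direct product argument for decision trees in the manner of [17]. We prove the versions that we need.

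## III. Network Model and Problem Formulation

### A. Assumptions and Setup

**A1.** The path has nodes $0,\dots,n$. Its $n$ links generate elementary pairs as independent Poisson processes of rate $\lambda$. Time is measured in units of $1/\lambda$.

**A2.** A stored entangled pair is a *segment*. A segment $\sigma$ spans $|\sigma|$ links and is built from one elementary pair on each. A repeater may swap two segments that meet there from opposite sides. With probability $q\in(0,1]$, independently of all generation times and earlier outcomes, they are joined. Otherwise both are lost. Standard linear optics gives at best $q=1/2$ [18].

**A3.** Memories are unlimited, and swaps and classical messages are instantaneous. The chain starts empty. A *policy* is any causal, possibly randomized, rule for swapping, discarding and delivering. It may use the history of the whole chain.

**A4.** Every stored qubit dephases at rate $\gamma$. There is no purification or error correction.

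Finite memories, state-dependent generation rates at most $\lambda$, and delays only restrict the policies. Our upper bounds on throughput therefore apply to those settings too.

### B. E2E Fidelity and Total Age

The *age* $A$ of an E2E pair is the sum of the storage times of its $2n$ qubits. In the noise model of [1], dephasing and depolarizing parameters multiply under swapping, so
$$
f_{e2e}=\tfrac14\big(1+\bar v(1+2\bar w e^{-\gamma A/\lambda})\big),
$$
where $\bar v$ and $\bar w$ collect the time-independent errors. Put $A_{\rm thr}=\ln\frac{2\bar v\bar w}{4F_{\rm req}-1-\bar v}$, which we assume positive and finite. Then $f_{e2e}\ge F_{\rm req}$ is equivalent to
$$
A\le Bn,\qquad B=\frac{\lambda A_{\rm thr}}{\gamma n}.\tag{2}
$$
Our theorems depend on the noise only through $B$. When we restate them as coherence times $1/\gamma$, we hold $A_{\rm thr}$ fixed. This requires the time-independent errors per link to shrink as $n$ grows.

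### C. Problem Formulation

The *swapping capacity* is
$$
R_n(B)=\sup_{\text{policies}}\ \limsup_{T\to\infty}\frac1T\,\mathbb E\big[\#\{\text{pairs delivered by time $T$ with } A\le Bn\}\big].
$$
It is nondecreasing in $B$. For $n=2^L$, a *doubling policy* only joins the two halves of a dyadic interval of links. We write $R_n^{\rm dbl}(B)$ for the supremum over these policies.

Give each segment the *weight* $|\sigma|^{1+\alpha}$. Since $q=2^{-\alpha}$, convexity gives
$$
q(x+y)^{1+\alpha}\le x^{1+\alpha}+y^{1+\alpha},\quad\text{with equality if }x=y.\tag{3}
$$
Thus no swap increases the expected total weight. Weight arrives at rate $n$, so
$$
R_n(B)\le n^{-\alpha}.\tag{4}
$$
This is the order of the decoherence-free optimum in [3]. We ask how large $B$ must be to attain a constant fraction of it.

## IV. Achievable E2E Entanglement Throughput

Consider $m=2^L\ge2$ links, viewed as the leaves of a complete binary tree. A vertex $v$ of height $k\ge1$ spans $2^k$ links and has children $v0$ and $v1$. Its repeater keeps a first-in-first-out double-ended queue and swaps as soon as both children have supplied a segment. Let $\Delta_v$ be the number of waiting segments from $v0$ minus the number from $v1$.

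**Lemma 1.** *Under any rules for admitting new pairs and discarding waiting segments, the swaps at a vertex of height $k$ have conditional intensity at most $q^{k-1}$. Its outputs have conditional intensity at most $q^k$.*

*Proof.* A new pair can cause a swap at $v$ only if $\Delta_v\neq0$ and the pair lies below the child with no waiting segments. Descending the tree, at most one link qualifies at any time. A pair on that link must first survive $k-1$ swaps. ∎

In particular, these counts over an interval are stochastically dominated by the corresponding Poisson variables.

### A. A Feedback Policy

Let $h_k=q^{-k}$. For $v$ of height $k$, let $I_v$ be $2^{-k}$ times the total weight waiting at $v$ and its descendants, with $I=0$ for links. Define the *imbalance* $H_v$ alongside it:
$$
I_v=\tfrac12\big(I_{v0}+I_{v1}+h_{k-1}|\Delta_v|\big),\qquad H_v=I_{v0}-I_{v1}+h_{k-1}\Delta_v.\tag{5}
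$$
Choose the gains
$$
\varepsilon_k=\frac{(2q)^{-k/3}}{2\sqrt\Gamma},\qquad \Gamma=\sum_{k=1}^L(2q)^{-2k/3}.
$$
Then $\sum_k\varepsilon_k^2=1/4$ and $\Gamma^{3/2}\le Cb(m)$.

Fix a load $\rho\in[1/2,1)$. Set $p_{\rm root}=\rho$ and, at each time, recursively
$$
p_{v0}=p_v-\delta_vs_v,\qquad p_{v1}=p_v+\delta_vs_v,\qquad \delta_v=\varepsilon_kp_v(1-p_v),\tag{6}
$$
where $s_v=\operatorname{sgn}H_v$. Link $j$ admits a new pair with probability $p_j$, evaluated just before its arrival. Waiting segments are never discarded. By (6), $p_v$ is the mean admission probability of the links below $v$.

To treat latency later, we allow outdated signs $s_v(t)=\operatorname{sgn}H_v(t-\zeta_k)$, where $0\le\zeta_k\le\zeta h_k$ and $H_v=0$ at negative times. Constants may then also depend on $\zeta$. Under **A3** we take $\zeta=0$.

Let $\langle\cdot\rangle_k$ denote the expectation averaged over $t\in[0,T]$ and over the vertices of height $k$.

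**Lemma 2.** *For every $T>0$,*
$$
\sum_{k=1}^L2^{-k}\langle I_v^2\rangle_k^{1/2}\le \frac{Cb(m)}{1-\rho}.
$$

*Proof.* The proof has four steps.

*i) The feedback remains strong.* Let $\varphi(p)=p^{-2}+(1-p)^{-2}$. For $|x|\le1/2$,
$$
\tfrac12\big[(1+x)^{-2}+(1-x)^{-2}\big]\le1+5x^2 .
$$
Hence the mean of $\varphi$ over the two children of $v$ is at most $(1+5\varepsilon_k^2)\varphi(p_v)$. At every time, its mean over any level is therefore at most $e^{5/4}\varphi(\rho)$. Since $(p(1-p))^{-2}\le2\varphi(p)$,
$$
\langle\delta_v^{-2}\rangle_k^{1/2}\le \frac{C}{\varepsilon_k(1-\rho)}.\tag{7}
$$

*ii) Dynamics of the imbalance.* $H_v$ is $2^{1-k}$ times the difference between the weights waiting in the two halves of the subtree of $v$, including the queue at $v$. An admission changes it by $\pm2^{1-k}$. A swap at a descendant of height $i<k$ changes it by
$$
\pm2^{i+1-k}h_i(\mathbf 1_{\rm success}-q),
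$$
which has mean zero. A swap at $v$ leaves it unchanged. Thus its drift is exactly $p_{v0}-p_{v1}=-2\delta_vs_v$.

Regard an admission and the swaps it causes as one jump. Its size is at most $\sum_{i<k}2^{i+1-k}h_i\le2h_k$. By Lemma 1 and orthogonality of the swap increments, squared jumps accumulate at conditional rate at most
$$
\sum_{i=0}^{k-1}2^{k-i}q^i\,(2^{i+1-k}h_i)^2\le4h_k .
$$

*iii) Size of the imbalance.* Apply $(H+J)^4-H^4\le4H^3J+CJ^2(H^2+J^2)$ to each jump $J$. Since $H_v(0)=0$ and $H_v(T)^4\ge0$,
$$
\langle\delta_vs_vH_v^3\rangle_k\le Ch_k\big(\langle H_v^2\rangle_k+h_k^2\big).\tag{8}
$$
If $s_v(t)\ne\operatorname{sgn}H_v(t)$, then $|H_v(t)|\le|H_v(t)-H_v(t-\zeta_k)|$. This increment has third absolute moment at most $Ch_k^3$, by ii) and the Burkholder–Rosenthal inequality. So (8) also holds with $|H_v|^3$ in place of $s_vH_v^3$.

Hölder's inequality gives $\langle H_v^2\rangle_k^{3/2}\le\langle\delta_v|H_v|^3\rangle_k\,\langle\delta_v^{-2}\rangle_k^{1/2}$. Together with (7) and (8), this yields
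$$
\langle H_v^2\rangle_k^{1/2}\le\frac{Ch_k}{\varepsilon_k(1-\rho)}.
$$

*iv) From imbalances to queues.* By (5), $I_v\le\max(I_{v0},I_{v1})+|H_v|/2$. Thus $y_k=\langle I_v^2\rangle_k^{1/2}$ satisfies $y_0=0$ and
$$
y_k\le\sqrt2\,y_{k-1}+\frac{Ch_k}{\varepsilon_k(1-\rho)}.
$$
Multiply by $2^{-k}$ and sum. Since $\sqrt2<2$ and $\sum_k(2q)^{-k}/\varepsilon_k=2\Gamma^{3/2}$, the claim follows. ∎

### B. Throughput Under Feedback

**Theorem 1.** *Assume **A1**–**A4**. There is $C=C(q)$ such that, for every $m=2^L\ge2$:*

*(a) For all $B>0$,* $\;R_m^{\rm dbl}(B)\ge m^{-\alpha}\big(1-C\sqrt{b(m)/B}\big)$.

*(b) If $n\ge m/2$ and $B\ge Cb(m)$, then* $\;R_n(B)\ge m^{-\alpha}(q/32)^{\lceil n/m\rceil}$.

*Proof.* (a) Every swap preserves expected weight, so the expected number of root outputs by time $T$ is $q^L(\rho T-\mathbb EI_{\rm root}(T))$. The function $\mathbb EI_{\rm root}$ increases at rate at most 1, and Lemma 2 bounds its time average. Hence $\mathbb EI_{\rm root}(T)=O(\sqrt T)$, and the output rate is $\rho q^L$.

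A waiting segment accumulates age at rate 2. If it waits at height $k$, its conditional probability of becoming part of a root output is at most $q^{L-k+1}=q^Lh_{k-1}$. Since $h_{k-1}|\Delta_v|\le2I_v$, the expected sum of the ages of all root outputs by time $T$ is at most
$$
2q^LT\sum_k2^{L-k}\langle h_{k-1}|\Delta_v|\rangle_k\le\frac{Cq^LT\,m\,b(m)}{1-\rho}.
$$
By Markov's inequality, outputs of age at most $Bm$ occur at rate at least
$$
m^{-\alpha}\Big(\rho-\frac{Cb(m)}{B(1-\rho)}\Big).\tag{9}
$$
Take $1-\rho=\sqrt{b(m)/B}$. If this exceeds $1/2$, the claim is trivial for $C\ge2$.

(b) Let $N=\lceil n/m\rceil$, so $Nm\le2n$. Extend the chain to $Nm$ links by letting node $n$ simulate the extra links and swaps while keeping its real qubit. Each stored real segment corresponds to a stored segment of the extended chain, so the real age is at most the simulated age.

Run the policy independently on $N$ blocks of $m$ links, with $\rho=1/2$. By (9), each block produces pairs of age at most $Cmb(m)$ at rate at least $m^{-\alpha}/4$. Divide time into slots of length $m^\alpha$, and let $Y$ count these pairs for one block in one slot. Lemma 1 gives $\mathbb EY^2\le2$, so $\Pr(Y\ge1)\ge(\mathbb EY)^2/2$.

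By independence and Jensen's inequality over the slots, all blocks produce such a pair in an expected long-run fraction at least $32^{-N}$ of the slots. At the end of such a slot, swap one pair from each block. This succeeds with probability $q^{N-1}$. The resulting age is at most $N(Cmb(m)+2m^\alpha)\le Cnb(m)$, since $m^{\alpha-1}\le b(m)$. ∎

### C. Classical Latencies

**Corollary 1.** *Let $q\le1/2$. Suppose that heralding a new pair, performing a swap, and sending a message across one link each take at most $\ell$. Suppose also that swaps can run concurrently and clocks are synchronized. Then Theorem 1(a) holds with $C=C(q,\ell)$.*

*Proof.* Let vertices of height $k$ execute the instantaneous policy with lag $2^{k+1}\ell$. The difference $2^k\ell$ between consecutive lags allows the children to finish their swaps and report their states. The sign of $H_v(t)$ reaches the links below $v$ by time $t+2^{k+2}\ell$. We may therefore use $\zeta_k=2^{k+2}\ell\le4\ell h_k$.

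A root output involves $2^{L-k}$ swaps at height $k$. The lags and the final heralding thus add $O(\ell mL)\le Cmb(m)$ to its age, and (9) still holds. ∎

### D. Maximum Holding Times Without Feedback

The direct extension of the policy in [1] admits every pair and discards a segment once it has waited $W_k$ at height $k$. It guarantees the fidelity by requiring
$$
A_{\max}:=2\sum_{k=1}^L2^{L-k}W_k\le Bn.\tag{10}
$$

**Theorem 2.** *Let $q=1/2$ and $n=2^L\ge4$. For all MHTs satisfying (10), this policy has throughput at most $C(B+L)/(nL^2)$.*

*Proof.* The system regenerates after a sufficiently long gap in the arrivals, so long-run rates exist. Let $2^{-k}r_k$ be the output rate at height $k$. By Lemma 1, $r_k\le1$. We may assume $r_L>0$.

Fix $k\ge2$. Put $r=r_{k-1}$ and $w_k=2^{1-k}W_k$, and let $y\ge2(w_k+1)$. Divide time into intervals of length $2^{k-1}(y-w_k)$, and extend each backwards by $W_k$. In an extended interval, let $V_0,V_1$ count the swaps of the two children of a height-$k$ vertex, and let $Y_0,Y_1$ count their successes. The vertex performs at most $\min(Y_0,Y_1)$ swaps in the original interval.

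Outcomes at a vertex do not affect its inputs or its queue. So, given $V_0,V_1$, the variables $Y_0,Y_1$ are independent binomials, and $\mathbb E|Y_0-Y_1|\ge c\,\mathbb E\sqrt{V_0}$. Lemma 1 gives $\mathbb EV_0^2\le6y^2$. Hölder's inequality gives $\mathbb E\sqrt{V_0}\ge(\mathbb EV_0)^{3/2}/(\mathbb EV_0^2)^{1/2}$. Hence
$$
\mathbb E\min(Y_0,Y_1)\le\mathbb EY_0-c(\mathbb EY_0)^{3/2}/y.
$$
The long-run average of $\mathbb EY_0$ is $ry$. By Jensen's inequality,
$$
r_k\le r\big(1-c\sqrt{r/y}\big)(1+2w_k/y).
$$
Choose $y=C_0(w_k+1)^2/r$ with $C_0$ large. Then $r_k\le r(1-cr/(w_k+1))$, so
$$
1/r_k\ge1/r_{k-1}+c/(w_k+1).
$$
Condition (10) says $\sum_kw_k\le B$. Summing over $k$ and applying Cauchy–Schwarz gives $1/r_L\ge c(L-1)^2/(B+L)$. ∎

The two exponents have a simple interpretation. At $q=1/2$, a relative rate correction $\varepsilon$ keeps a queue at size about $1/\varepsilon$, and each level then adds about $n/\varepsilon$ to the age. Corrections made by discarding add up over the levels, which forces $\varepsilon\approx1/L$. The signed corrections in (6) add in squares, which permits $\varepsilon\approx1/\sqrt L$.

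## V. Bounding the Throughput for a Given Fidelity

We now turn to arbitrary policies. We first reduce the problem to a finite game in which all generation times are known in advance.

### A. A Swapping Game

Let $\Omega$ be a finite set of elementary pairs on $m$ links, each with a generation time. The state is a collection of binary trees, initially the single points of $\Omega$. A *move* chooses two trees on adjacent intervals of links. With probability $q$ it joins them under a new root, and otherwise it removes both. The player chooses moves adaptively and may stop at any time.

For a tree $\sigma$, let $|\sigma|$ be its number of leaves and $t(\sigma)$ their latest generation time. A subtree always means a vertex with all its descendants. A proper subtree $\tau$ with parent $\tau^+$ has *wait* $w(\tau)=t(\tau^+)-t(\tau)$. The *cost* of a tree is the sum of these waits. A tree is *complete* if it has $m$ leaves.

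The *score* is the final number of complete trees of cost at most $D$. Let $\mu(m,D,T)$ be the optimal expected score, averaged over unit-rate Poisson $\Omega$ on a time interval of length $T$. By (3),
$$
\mu(m,D,T)\le Tm^{-\alpha}.\tag{11}
$$

**Lemma 3.** *Let $1\le m\le n$.*

*(a) $R_n(B)\le\limsup_{T\to\infty}\mu(m,Bn,T)/T$.*

*(b) If $D=4Bm$ and $\mu(m,D,3D)\le1/3000$, then $R_n(B)\le e^{-\lfloor n/m\rfloor}/D$.*

*Proof.* Condition on all generation times and on the private randomness of the policy. Take a block of $m$ consecutive links and the set $\Omega$ of its pairs generated in a fixed time interval. Restrict all segments to the block. A swap at an interior node of the block is then a move of the game, provided both restricted inputs consist of points of $\Omega$. All other swaps and discards leave the game state unchanged, although they may prevent later use of some trees.

Suppose a move joins $\tau$ and $\tau'$. The two measured qubits were generated no later than $t(\tau)$ and $t(\tau')$, and the swap occurs no earlier than $t(\tau^+)$. Their storage times therefore sum to at least $w(\tau)+w(\tau')$. Thus a delivered pair restricts to a complete tree whose cost is at most its storage time at the interior nodes of the block. Distinct delivered pairs give distinct trees. This proves (a).

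For (b), take $N=\lfloor n/m\rfloor$ consecutive blocks and write $\mu=\mu(m,D,3D)$. Fix a set $\mathcal I$ of blocks and a time interval of length $3D$ for each. We claim that their scores $Y_i$ satisfy
$$
\mathbb E\prod_{i\in\mathcal I}Y_i\le\mu^{|\mathcal I|}.\tag{12}
$$
Let $V_i$ be the optimal expected final score from the current state of game $i$. Each swap is a move in at most one game, and it does not increase that game's $V_i$ in expectation. So $\prod_iV_i$ is a supermartingale. Its final value is at least $\prod_iY_i$. Its initial factors depend on independent Poisson sets and have mean $\mu$. This proves (12).

Now consider a delivered pair of age at most $Bn\le DN/2$. Let $t_i$ be the generation time of its elementary pair on the first link of block $i$, and put $z_i=\lfloor t_i/D\rfloor$. The storage time at a repeater is at least the absolute difference of the generation times on its two links. Hence
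$$
\sum_i|z_{i+1}-z_i|\le3N/2.
$$
Given $z_1$, the number of such sequences is at most $e^{3N/2}\big(\sum_{z\in\mathbb Z}e^{-|z|}\big)^N\le10^N$.

At least $N/2$ blocks have interior storage time at most $D$. In each of them, all generation times lie in $[(z_i-1)D,(z_i+2)D)$. The number of delivered pairs with a given sequence $(z_i)$ and a given set $\mathcal I$ of such blocks is therefore at most $\min_{\mathcal I}Y_i\le\prod_{\mathcal I}Y_i$. By (12), the expected number of deliveries with $A\le Bn$ by time $T$ is at most
$$
(T/D+1)\,10^N2^N\mu^{N/2}\le(T/D+1)e^{-N}.\qquad∎
$$

### B. The Case $q=1/2$

At $q=1/2$, the bound (11) cannot show that the required budget grows with $m$. We need a bound that detects fluctuations.

The idea is as follows. A leaf of a complete tree has survived about $\log m$ swaps, so its own region should show more successes than a neighboring region. But the neighboring region supplies leaves to the same tree. Each region can look better than the other only if the two comparisons are made at different times, and time differences increase the cost.

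**Lemma 4.** *Let $q=1/2$. There are absolute constants $\kappa,c,C,L_0>0$ with the following property. If $m=2^L$, $L\ge L_0$, $1\le K\le\sqrt L$ and*
$$
D\le\frac{\kappa\,mL^{3/2}}{K\log L},\tag{13}
$$
*then $\mu(m,D,T)\le Ce^{-cK}T/m$ for all $T>0$. If only doubling moves are allowed, the factor $\log L$ in (13) can be omitted.*

*Proof.* Fix an optimal deterministic strategy for each $\Omega$.

*i) Size-biasing.* A move *involves* $\omega\in\Omega$ if $\omega$ is a leaf of one of its inputs. Let $\Pr_\omega$ be the law of the game in which moves involving $\omega$ always succeed and all other moves are fair.

Suppose a history ends with $\omega$ at depth $d(\omega)$ in a complete tree. Its probability under $\Pr_\omega$ is then $2^{d(\omega)}$ times its true probability. For fixed $\Omega$ and any nonnegative function $f$ of $\omega$ and the history, it follows that
$$
\mathbb E\sum_{\sigma\text{ complete}}\ \sum_{\omega\in\sigma}2^{d(\omega)}f(\omega)\le\sum_{\omega\in\Omega}\mathbb E_\omega f(\omega).\tag{14}
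$$
A complete tree with mean leaf depth above $1.1L$ has $\sum_\omega2^{d(\omega)}\ge m^{2.1}$. Taking $f=1$, the expected number of these trees is at most $m^{-0.1}T/m\le Ce^{-cK}T/m$.

It remains to count *good* trees: complete trees of cost at most $D$ and mean leaf depth at most $1.1L$.

*ii) A local comparison.* Put $M=\lfloor L/K\rfloor$ and $X=L/(2000K)$. Number the links $0,\dots,m-1$. Independently of the game, draw a uniform $U\in\{0,\dots,m-1\}$ and a uniform $\theta\in[0,1)$. For each level $k=2,\dots,L-1$, make the following definitions.

- A *cell* is a set of $2^k$ links on which $\lfloor((j+U)\bmod m)/2^k\rfloor$ is constant. Cells $2i$ and $2i+1$ are *siblings*. The *partner* of a link is the link at the same position in the sibling cell.
- A *window* is a time interval $X2^k[i+\theta,i+1+\theta)$ with $i\in\mathbb Z$.
- A *box* is a cell times a window. $Q_k(\omega)$ is the box containing $\omega$. The box $Q_k'(\omega)$ has the sibling cell and the same window.

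Call a move with proposed output $\sigma$ *balanced* if each input has at least $|\sigma|/4$ leaves. A balanced move is *assigned* to a level-$k$ box if $2^{k-2}<|\sigma|\le2^{k-1}$, all links of $\sigma$ lie in the box's cell, and more than half of its leaves lie in the box. A move is assigned to at most one box, and this is determined before its outcome.

A successful balanced move multiplies the length of either input by at least $4/3$. Hence, at each level, at most three assigned moves involve any given $\omega$.

Each box $Q$ keeps a sum $S(Q)$, initially zero. While open, it records $+1$ for each successful move assigned to it and $-1$ for each failed one. It closes as soon as it has recorded $M$ moves or $|S(Q)|\ge\sqrt L$. Thus $|S(Q)|\le2\sqrt L$ always. At the end of the game, set
$$
\Phi(\omega)=\sum_k\big[S(Q_k(\omega))-S(Q_k'(\omega))\big].
$$
Let $G(\omega)$ count the moves that involve $\omega$ and are assigned to a box containing $\omega$, whether recorded or not. Define
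$$
g(\omega)=\Big(\frac{G(\omega)-\Phi(\omega)}{L}-\frac1{20}\Big)_+ .
$$

*iii) Under size-biasing, $g$ is small.* We show that, after averaging over $\Omega,U,\theta$,
$$
\mathbb E\sum_{\omega\in\Omega}\mathbb E_\omega\, g(\omega)^2\le Ce^{-cK}mT.\tag{15}
$$

Fix $\omega$ and $Q=Q_k(\omega)$. Suppose first that $Q$ contains at most $2X4^k$ other points. Let $\nu(\sigma)$ count the leaves of $\sigma$ in $Q$, and put
$$
u(\sigma)=\cosh\big(\min\{2^{4-k}\nu(\sigma),1\}\big).
$$
Let $\Pi\ge1$ be the product of $u(\sigma)$ over the current trees that do not contain $\omega$. Since $\cosh x\le e^{x^2/2}$, initially $\Pi\le e^{256X}$.

A move involving $\omega$ only removes a factor of $\Pi$. Any other move does not increase $\Pi$ in expectation, because
$$
\tfrac12\big(1+\cosh(x+y)\big)\le\cosh x\cosh y.
$$
If such a move is assigned to $Q$, one input has $\nu>2^{k-4}$. The expectation then falls to at most $\frac{1+\cosh1}{2\cosh1}\Pi\le\frac56\Pi$.

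Thus $\Pi\,(6/5)^{N_Q}$ is a $\Pr_\omega$-supermartingale, where $N_Q$ counts the moves assigned to $Q$ that do not involve $\omega$. Since $M\ge2000X-1$,
$$
\Pr\nolimits_\omega(Q\text{ records }M\text{ moves})\le e^{256X}(5/6)^{M-3}\le3e^{-X}.
$$

For $Q$ to close in the other way, the fair outcomes that it records must reach a sum of absolute value at least $\sqrt L-3\ge\sqrt L/2$ within $M$ steps. By the maximal Azuma–Hoeffding inequality, this has probability at most $2e^{-K/8}$.

By the Mecke formula and the Poisson tail bound, the expected number of points $\omega$ for which $Q_k(\omega)$ contains more than $2X4^k$ other points is at most $mTe^{-X}$. Also $X\ge K/2000$. If $Z(\omega)\le L$ counts the boxes $Q_k(\omega)$ that end closed, we conclude that
$$
\mathbb E\sum_\omega\mathbb E_\omega[Z(\omega)/L]\le Ce^{-cK}mT.\tag{16}
$$

Let $\Xi(\omega)$ be the contribution to $\Phi(\omega)$ of the moves not involving $\omega$. Under $\Pr_\omega$, it is the final value of a martingale with at most $2LM$ nonzero increments, each $\pm1$. Hence, for $x>0$,
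$$
\Pr\nolimits_\omega(\Xi\le-xL)\le e^{-Kx^2/4}.\tag{17}
$$
Moves involving $\omega$ all succeed, and none is assigned to a box $Q_k'(\omega)$. At most $3Z$ of the moves counted by $G$ go unrecorded. Therefore $G-\Phi\le3Z-\Xi$, and
$$
g^2\le18Z/L+2\big(-\Xi/L-\tfrac1{20}\big)_+^2 .
$$
Now (15) follows from (16) and (17).

*iv) On a good tree, $G$ is large.* In this step and the next, fix $\Omega$, a history, and a good tree in it. Sums over $\omega$ run over the leaves of this tree, and $\mathbb E'$ averages over $(U,\theta)$ only.

The sum of $|\sigma|$ over the internal vertices equals $\sum_\omega d(\omega)\le1.1mL$. Let $e(\sigma)\le1$ be the binary entropy of the proportions in which $\sigma$ splits. Telescoping $|\sigma|\log|\sigma|$ gives $\sum_\sigma|\sigma|e(\sigma)=mL$. Unbalanced vertices have $e(\sigma)\le0.82$, so
$$
mL\le0.18\sum_{\sigma\text{ balanced}}|\sigma|+0.82\cdot1.1\,mL .
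$$
The balanced vertices thus have total length at least $0.54mL$. Those longer than $m/4$ contribute at most $6m$. For large $L$, the others have total length at least $mL/2$.

Take one of the latter, $\sigma$, and let $k$ satisfy $2^{k-2}<|\sigma|\le2^{k-1}$. It lies in one level-$k$ cell with probability at least $1/2$. Let $Y_\sigma$ count its leaves outside the level-$k$ window containing $t(\sigma)$. When $\sigma$ lies in one cell, it contributes at least $|\sigma|-2Y_\sigma$ to $\sum_\omega G(\omega)$. Indeed, it contributes $|\sigma|-Y_\sigma$ if $Y_\sigma<|\sigma|/2$, and otherwise the bound is nonpositive. Moreover,
$$
\mathbb E'Y_\sigma\le\sum_{\omega\in\sigma}\frac{t(\sigma)-t(\omega)}{X2^k}\le\frac1{2X}\sum_{\tau\subsetneq\sigma}\frac{|\tau|}{|\sigma|}w(\tau).
$$
For fixed $\tau$, the ratios $|\tau|/|\sigma|$ over its balanced ancestors sum to at most $\sum_{i\ge1}(3/4)^i=3$. By (13), $D/X=O(m\sqrt L)$. For large $L$ we obtain
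$$
\mathbb E'\sum_\omega G(\omega)\ge\frac{mL}4-\frac{3D}X\ge\frac{mL}5.\tag{18}
$$

*v) On a good tree, $\Phi$ nearly cancels.* At level $k$, pair each leaf $\omega$ with the leaf $\omega'$ on its partner link. If they lie in the same window, their level-$k$ terms in $\Phi$ cancel exactly. Let $\Psi$ count the pairs $(\omega,k)$ for which they do not lie in the same window. Then
$$
\sum_\omega\Phi(\omega)\le4\sqrt L\,\Psi .
$$

Say that a subtree $\tau$ *separates* $\omega$ and $\omega'$ if it contains exactly one of them. The difference $|t(\omega)-t(\omega')|$ is at most the sum of $w(\tau)$ over the separating subtrees. Given $U$, the probability of different windows is therefore at most the sum of $\min\{1,w(\tau)/(X2^k)\}$ over them.

Partners are at cyclic distance $2^k$ and $\tau$ spans an interval. So $\tau$ separates at most $4\min(|\tau|,2^k)$ leaves from their partners. Thus
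$$
\mathbb E'\Psi\le4\sum_\tau\sum_k\min(|\tau|,2^k)\,\min\Big\{1,\frac{w(\tau)}{X2^k}\Big\}.\tag{19}
$$
Split the inner sum into three ranges.

- Levels with $2^k\le|\tau|/L$ contribute at most $2|\tau|/L$ in total.
- There are at most $\log L+1$ levels with $|\tau|/L<2^k<|\tau|$, and each contributes at most $w(\tau)/X$.
- Levels with $2^k\ge|\tau|$ contribute at most $2w(\tau)/X$ in total.

Since $\sum_\tau|\tau|=\sum_\omega d(\omega)\le1.1mL$ and $\sum_\tau w(\tau)\le D$,
$$
\mathbb E'\Psi\le9m+4(\log L+3)D/X .
$$
By (13), for $\kappa$ small and $L$ large,
$$
\mathbb E'\sum_\omega\Phi(\omega)\le36m\sqrt L+C\kappa mL\le\frac{mL}{10}.\tag{20}
$$

*vi) Conclusion.* By (18) and (20), every good tree has $\mathbb E'\sum_\omega g(\omega)\ge m/20$. Its leaves satisfy $\sum_\omega2^{-d(\omega)}=1$, so Cauchy–Schwarz gives
$$
\mathbb E'\sum_\omega2^{d(\omega)}g(\omega)^2\ge\mathbb E'\Big(\sum_\omega g(\omega)\Big)^2\ge\frac{m^2}{400}.
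$$
Apply (14) with $f=g^2$, and then (15). The expected number of good trees is at most $Ce^{-cK}T/m$, as claimed.

For doubling moves, take $U=0$. Every $\sigma$ in iv) then lies in a cell. A subtree $\tau$ separates level-$k$ partners only if $2^k\ge|\tau|$, so only the third range in (19) occurs. This gives $\mathbb E'\Psi\le8D/X$. Both (18) and (20) then hold without the factor $\log L$ in (13). ∎

### C. Bounds for All Policies

**Theorem 3.** *Assume **A1**–**A4**. There are constants $c,C,L_0>0$ such that the following hold.*

*(a) For any $q$, if $1\le m\le n$ and $B\le cm^{\alpha-1}$, then*
$$R_n(B)\le Cm^{-\alpha}e^{-\lfloor n/m\rfloor}.$$

*(b) If $q=1/2$, $m=2^L\le n$, $L\ge L_0$ and $B\le cL^{3/2}/(\log L)^2$, then*
$$R_n(B)\le m^{-1}e^{-\lfloor n/m\rfloor}.$$

*(c) If $q=1/2$, $L=\lfloor\log n\rfloor\ge L_0$, $1\le K\le\sqrt L$ and $B\le cL^{3/2}/(K\log L)$, then*
$$R_n(B)\le Ce^{-cK}/n.$$
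*For $n=2^L$, the same bound holds for $R_n^{\rm dbl}(B)$ whenever $B\le cL^{3/2}/K$.*

*Proof.* By monotonicity, it suffices to treat the largest allowed $B$.

(a) Take $B=m^{\alpha-1}/36000$ and $D=4Bm$. Then (11) gives $\mu(m,D,3D)\le1/3000$, and Lemma 3(b) applies.

(b) In Lemma 4, choose $K$ to be a constant multiple of $\log L$ for which $e^{-cK}\le L^{-2}$. Choose $B$ so that $D=4Bm$ gives equality in (13). For large $L$, we have $D\ge m$ and $\mu(m,D,3D)\le CBL^{-2}\le1/3000$. Apply Lemma 3(b).

(c) Take $m=2^L$ and $D=Bn\le2Bm$, and combine Lemma 3(a) with Lemma 4. When $n=m$, a doubling policy induces only doubling moves. ∎

## VI. Required Coherence Time and Attenuation Length

For $\eta\in(0,1)$, let $B_n^*=\inf\{B:R_n(B)\ge\eta n^{-\alpha}\}$. By (2), the corresponding coherence time is $nB_n^*/(\lambda A_{\rm thr})$.

**Corollary 2.** *Assume **A1**–**A4** and fix $\eta\in(0,q^2/32]$. As $n\to\infty$, with constants depending on $q$ and $\eta$,*
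$$
B_n^*=\Theta(1)\ \text{ if }q>\tfrac12,\qquad B_n^*=\Theta(n^{\alpha-1})\ \text{ if }q<\tfrac12,
$$
$$
\frac{c(\log n)^{3/2}}{\log\log n}\le B_n^*\le C(\log n)^{3/2}\ \text{ if }q=\tfrac12 .
$$
*For $q=1/2$ and $n$ a power of two, the threshold defined with $R_n^{\rm dbl}$ is $\Theta((\log n)^{3/2})$ for every fixed $\eta\in(0,1)$.*

*Proof.* For the upper bounds, apply Theorem 1(b) with the power of two $m\in[n,2n)$, for which $m^{-\alpha}\ge qn^{-\alpha}$.

For the lower bounds, use Theorem 3(a) with $m=1$ if $q>1/2$. If $q<1/2$, use it with $m=\lfloor n/N\rfloor$, where $N$ is a constant satisfying $C(2N)^\alpha e^{-N}<\eta$. If $q=1/2$, use Theorem 3(c) with a large constant $K$. The last claim follows from Theorems 1(a) and 3(c). ∎

At $q=1/2$ the capacity collapses shortly below the threshold. In Theorem 3(b), take the largest power of two $m\le\sqrt n$. For large $n$,
$$
B\le\frac{c(\log n)^{3/2}}{(\log\log n)^2}\quad\Longrightarrow\quad R_n(B)\le e^{-\sqrt n}.
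$$
A factor $O((\log\log n)^2)$ in coherence time therefore separates this throughput from one of order $1/n$.

For a fixed budget per link, define the *attenuation length* $\xi(B)$ by
$$
\frac1{\xi(B)}=\limsup_{n\to\infty}\frac{-\ln R_n(B)}{n}.
$$

**Corollary 3.** *Assume **A1**–**A4** and let $B$ be sufficiently large. Then $\xi(B)=\infty$ if $q>1/2$, and $\xi(B)=\Theta(B^{1/(\alpha-1)})$ if $q<1/2$. If $q=1/2$, then*
$$
cB^{2/3}\le\log\xi(B)\le CB^{2/3}(\log B)^{4/3}.
$$

*Proof.* For $q>1/2$, Theorem 1(b) with $m\in[n,2n)$ gives $R_n(B)\ge cn^{-\alpha}$. For $q\le1/2$, it gives $\xi(B)\ge cm$ for the largest power of two $m$ with $Cb(m)\le B$.

Theorem 3(a) or (b) gives $\xi(B)\le m$ for any $m$ satisfying its hypothesis. Take $m=\lceil CB^{1/(\alpha-1)}\rceil$ if $q<1/2$, and $\log m=\lceil CB^{2/3}(\log B)^{4/3}\rceil$ if $q=1/2$. ∎

## VII. Concluding Remarks

For a homogeneous chain without purification, the swap probability $1/2$ divides two regimes. Above it, a constant age budget per link suffices at every length. Below it, the budget must grow polynomially. At $1/2$, it must grow as $(\log n)^{3/2+o(1)}$. Feedback attains this growth, while a doubling tree whose MHTs guarantee the fidelity does not.

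We have not closed the $\log\log n$ gap for unrestricted swapping orders at $q=1/2$. It comes from the middle range in (19), and we do not know whether adaptive orders can exploit it. Our constants are not optimized, so the results describe scaling and are not numerical predictions for short paths. Achievability with a hard limit on memories, heterogeneous links, and purification remain open.

## References

[1] V. S. Mai, R. J. La, A. Battou, A. Amlou, and C. Nunn, "On the swapping capacity of a quantum repeater," arXiv:2608.11429, 2026.

[2] V. S. Mai, R. J. La, and A. Battou, "Optimal holding times for entanglement swapping," arXiv:2611.06823, 2026.

[3] W. Dai, T. Peng, and M. Z. Win, "Optimal remote entanglement distribution," *IEEE J. Sel. Areas Commun.*, vol. 38, no. 3, 2020.

[4] M. Barber and S. Pirandola, "Benchmarking entanglement swapping strategies in repeater chains," arXiv:2612.24467, 2026.

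[5] A. Vedantam and K. Jagannathan, "Optimizing entanglement distillation and swap decisions in homogeneous quantum repeater chains," arXiv:2612.33542, 2026.

[6] M. Razavi, M. Piani, and N. Lütkenhaus, "Quantum repeaters with imperfect memories: Cost and scalability," arXiv:0810.5334, 2008.

[7] L. Kamin, E. Shchukin, F. Schmidt, and P. van Loock, "Exact rate analysis for quantum repeaters with imperfect memories and entanglement swapping as soon as possible," arXiv:2203.10318, 2022.

[8] K. Goodenough, T. Coopmans, and D. Towsley, "On noise in swap ASAP repeater chains: Exact analytics, distributions and tight approximations," *Quantum*, vol. 9, 1744, 2025.

[9] M. Guedes de Andrade *et al.*, "On the analysis of quantum repeater chains with sequential swaps," arXiv:2405.18252, 2024.

[10] B. Li, T. Coopmans, and D. Elkouss, "Efficient optimization of cut-offs in quantum repeater chains," arXiv:2005.04946, 2020.

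[11] Á. G. Iñesta, G. Vardoyan, L. Scavuzzo, and S. Wehner, "Optimal entanglement distribution policies in homogeneous repeater chains with cutoffs," arXiv:2207.06533, 2022.

[12] "Optimal discarding and swapping policies in quantum repeater chains," arXiv:2612.19476, 2026.

[13] H.-J. Briegel, W. Dür, J. I. Cirac, and P. Zoller, "Quantum repeaters: The role of imperfect local operations in quantum communication," *Phys. Rev. Lett.*, vol. 81, 5932, 1998.

[14] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, vol. 37, no. 12, 1992.

[15] J.-F. Mertens and S. Zamir, "The maximal variation of a bounded martingale," *Israel J. Math.*, vol. 27, 1977.

[16] R. Lyons, R. Pemantle, and Y. Peres, "Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes," *Ann. Probab.*, vol. 23, no. 3, 1995.

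[17] N. Nisan, S. Rudich, and M. Saks, "Products and help bits in decision trees," *SIAM J. Comput.*, vol. 28, no. 3, 1999.

[18] J. Calsamiglia and N. Lütkenhaus, "Maximum efficiency of a linear-optical Bell-state analyzer," *Appl. Phys. B*, vol. 72, 2001.
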